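# Instance-Optimal Covariance Estimation from Compressed Data and the Price of Isolated Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-aware covariance estimators keep a few entries of each vector, with probabilities computed from that vector alone. We ask what is lost by ignoring the other vectors. For every data matrix, we prove an explicit local lower bound on the spectral error of all unbiased compression protocols. A one-pass sampler with $d$ counters meets this bound up to a factor $O(\log d)$, with a constant-factor larger budget. If $g$ sites send $O(m)$ entries per vector and cannot coordinate, the worst-case error ratio is $\sqrt{\min\{g,d/m\}}$, up to a logarithm.

## I. Introduction

Principal component analysis, discriminant analysis and subspace classification all start from a covariance matrix. When the data are held at remote sites, that matrix often has to be estimated from one short message per vector.

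Data-oblivious methods send a random projection of each vector [3], [4]. The estimator DACE of Chen, Yang, Zhao, Lyu and King [1], [2] instead samples $m$ entries of each $x_i\in\mathbb R^d$ from a mixture of its $\ell_1$ and $\ell_2$ distributions. It adapts to each vector, but not to the data set. The spectral error, however, depends on the coordinate in which the most sampling noise accumulates, and a single vector cannot reveal which coordinate that is. How much accuracy does a per-vector rule lose, and what must the sites share to recover it?

To answer this, we identify the best attainable error near each data matrix and construct a BAlanced Covariance Estimator, BACE, that nearly attains it. For vectors that are not close to $m$-sparse, this error is, up to a logarithm,

$$
\frac1n\left(\frac{\|XD_1\|}{\sqrt m}+\frac{\big\||X|D_1\big\|}{m}\right),\qquad D_1=\operatorname{diag}(\|x_i\|_1),
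$$

where $|X|$ is the entrywise absolute value. The guarantee for DACE has a Frobenius norm in place of the second spectral norm. The contributions are as follows.

- First, we give a one-pass unbiased sampler that keeps one counter per coordinate and needs no estimate of any norm of $X$.
- Second, we prove a matching local lower bound at every matrix. It covers arbitrary encoders, including sequentially interactive ones designed for that matrix. It also covers biased estimators when the columns are repeated often enough.
- Third, we determine the price of isolated sites. No isolated protocol, and hence no choice of probabilities in DACE, avoids a worst-case loss of order $\sqrt{\min\{g,d/m\}}$. Passing the counters from site to site removes this loss.

## II. Problem Definition and Related Work

### A. Notations and Problem Definition

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ with $d\ge2$. The target is $C=XX^T/n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the entrywise product, and $q=\ln(2d)$. Implied constants are absolute unless stated otherwise.

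**Protocols.** A *$B$-bit protocol* processes the vectors in order and sends $B$ bits for each. Message $i$ may depend on $x_i$, the earlier messages, a shared random seed, and the whole matrix $|X|$. The fusion center sees the messages, the seed and $|X|$, and outputs a symmetric matrix. The protocol is *unbiased* if the expected output is $C$ for every input.

Magnitudes are free in this model, which strengthens the lower bounds. Any method that sends $B$ entries selected by their magnitudes is a $B$-bit protocol, since only the signs are missing. This includes DACE. Encoders may not store unsent signs of earlier vectors, since otherwise a site could compute its covariance and send that.

Now let the columns be split among $g$ sites. A protocol is *isolated* if each encoder uses only the magnitudes and earlier messages of its own site, besides its current vector and the seed.

**Perturbations.** A protocol with $X$ built into it can have zero error at $X$, so we compare protocols near $X$. Let $\mu$ be the law of $d$ independent signs, each equal to $-1$ with probability $1/5$. A *perturbation* of $X$ is a random matrix $X'=[\epsilon_i\circ x_i]_{i\le n}$ in which, given a latent variable, the $\epsilon_i$ are independent with densities in $[\frac12,\frac32]$ relative to $\mu$. In the *standard* perturbation they are i.i.d. with law $\mu$. Put $C'=X'X'^T/n$.

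**The error parameter.** Fix an integer $m\ge1$. If $x$ has more than $m$ nonzero entries, let $\theta(x)>0$ be the unique number such that

$$
\pi_k(x)=\min\{1,|x_k|/\theta(x)\}\quad\text{satisfies}\quad\sum_k\pi_k(x)=m .
$$

Otherwise set $\theta(x)=0$ and $\pi_k(x)=\mathbf 1\{x_k\ne0\}$. Define

$$
T(x)=m\theta(x)^2,\qquad T_i=T(x_i),\qquad T_*=\max_iT_i,\qquad a_i=\|x_i\|^2+T_i,
$$

$$
\Gamma=\Big\|\sum_iT_ix_ix_i^T\Big\|,\qquad
\Lambda=\sup_{\|u\|=1}\sum_ia_iT(u\circ x_i),\qquad
\sigma^2=\sigma_m^2(X)=\Gamma+\Lambda .
$$

We call $X$ *$m$-spread* if $\|x_i\|_1^2\ge2m\|x_i\|^2$ for all $i$.

### B. Related Work

Earlier work falls into three groups.

- *Compressed covariance estimation.* Azizyan et al. [3] prove minimax bounds for random projections, and [4] combines preconditioning with uniform sampling. Pavez and Ortega [5] learn coordinate sampling rates from earlier batches. The closest work is [1], [2], which gives upper bounds for per-vector probabilities.
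- *Entrywise sparsification.* Achlioptas et al. [6] and Braverman et al. [7] approximate $X$ itself, mainly under a total budget. The lower bound in [7] is a worst-case one. The norm $\||X|\|$ also appears in coordinate methods for matrix games [8].
- *Communication-constrained estimation.* Our lower bound builds on the Fisher information method of Barnes, Han and Özgür [9]. Pointwise bounds are known for discrete distributions [10]. A polynomial gain from interaction is known for block-sparse means [11], where the hard instance also hides a set of coordinates. The covariance bounds in [12], [13] concern sites that hold different features. We know of no earlier bound that matches at each data matrix under a per-vector budget.

Several ingredients of the algorithm are borrowed. These are capped probabilities [14], the maximum of three sampling rules [7], two independent copies for an unbiased product [15], stratified resampling [16], the $\ell_q$ potential of online load balancing [17], and Lepski's selection rule [18].

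## III. Our Proposal

### A. Method and Algorithm

Suppose that $x_{ki}$ is sampled at rate $p_{ki}$. Coordinate $k$ then collects a variance *load* of about $\sum_ia_ix_{ki}^2/p_{ki}$. Ignoring caps, rates proportional to $u_k|x_{ki}|$ give the load $(Mu)_k/(mu_k)$, where $M=\sum_ia_i|x_i||x_i|^T$. Thus $\ell_1$ sampling pays the largest row sum of $M$, whereas the Perron vector pays only its largest eigenvalue. The Perron vector is not available in one pass, so we derive weights from the loads incurred so far.

> **Algorithm 1 (BACE).** Start with $L=0\in\mathbb R^d$. For $i=1,\dots,n$:
>
> 1. Set $\beta_i=a_i\theta(x_i\circ x_i)$ and $u_{ki}=(L_k+\beta_i)^{(q-1)/2}$.
> 2. Set $p_{ki}=\max\{\pi_k(x_i),\ \pi_k(x_i\circ x_i),\ \pi_k(u_i\circ x_i)\}$.
> 3. Set $v_{ki}=x_{ki}^2/p_{ki}$ if $0<p_{ki}<1$, and $v_{ki}=0$ otherwise. Add $a_iv_{ki}$ to $L_k$.
> 4. Send $T_i$ and two independent sparsifications $y_i,z_i$ of $x_i$.
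>
> Output $\widehat C=\frac1n\sum_iZ_i$, where $Z_i=\frac12(y_iz_i^T+z_iy_i^T)$.

A sparsification copies the entries with $p_{ki}=1$. For the other entries, lay intervals of lengths $p_{ki}$ end to end, starting at $0$. Draw one independent uniform point in each unit interval $[j-1,j)$ that they meet. If interval $k$ receives $N_k\ge1$ points, output $N_kx_{ki}/p_{ki}$ in coordinate $k$, and otherwise output zero.

The center can also discard very noisy vectors. Put $\widehat C_t=\frac1n\sum_{i:T_i\le t}Z_i$ for $t$ in the grid $\{2^{-j}T_*:0\le j\le\lceil\log_2\sqrt d\,\rceil\}$. The *trimmed* estimator $\widetilde C$ is $\widehat C_t$ for the smallest grid point $t$ such that

$$
\|\widehat C_t-\widehat C_{t'}\|\le130\,qt'/n\quad\text{for all grid points }t'\ge t. \tag{1}
$$

### B. Primary Provable Results

All theorems and Corollary 1 are proved in Appendix B.

**Theorem 1.** *Algorithm 1 sends at most $6m$ entries of each vector, and $\mathbb E\widehat C=C$. With probability at least $1-\delta$,*

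$$
\|\widehat C-C\|\le 8\ln(2d/\delta)\,\frac{\sigma+T_*}{n}.
$$

Trimming removes the term $T_*$, and the resulting bound is stable under perturbation.

**Theorem 2.** *If the input $X'$ is $X$ or any perturbation of $X$, then*

$$
\mathbb E\|\widetilde C-C'\|^2=O\big(q^2\sigma_m^2(X)/n^2\big).
$$

*The same holds for $\widehat C$ whenever $\sum_iT_i^2\ge dT_*^2$.*

The next theorem shows that $\sigma$ is the right parameter.

**Theorem 3.** *Let $m=6500B$ and let $X$ be any matrix. Let $C_e$ be the output of a $B$-bit protocol, possibly designed for $X$, on input $X'$. If $C_e$ is square integrable, then*

$$
\mathbb E\|C_e-C'\|^2\ \ge\ \big\|\mathbb E(C_e-C')^2\big\|\ \ge\ \frac{\sigma_m^2(X)}{35\,n^2}
$$

*in each of the following cases.*

*(i) The protocol is unbiased and $X'$ is the standard perturbation.*

*(ii) The protocol is arbitrary, every column of $X$ occurs at least $632d^6$ times, and $X'$ is a certain perturbation that depends only on $X$.*

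By Theorems 2 and 3, the root-mean-square error of trimmed BACE is at most $O(\log d)$ times that of any such protocol on the same random input.

**Corollary 1.** *Let $D_1=\operatorname{diag}(\|x_i\|_1)$ and $D_2=\operatorname{diag}(\|x_i\|)$. Then $T_*\le\max_i\|x_i\|_1^2/m$ and*

$$
\sigma^2\le\frac{\|XD_1\|^2}{m}+\frac{\big\||X|D_2\big\|^2}{m}+\frac{\big\||X|D_1\big\|^2}{m^2}. \tag{2}
$$

*If $X$ is $m$-spread, then $\sigma^2$ is within constant factors of the sum of the first and third terms.*

**Remark 1.** Replace the last two spectral norms in (2) by Frobenius norms. The result is at most $n^2$ times the variance parameter in [1, Theorem 2]. So, up to logarithms, Theorem 1 is at least as strong as the DACE bound on every input.

**Remark 2.** For DACE and similar methods, Theorem 3(i) holds at $X$ itself. Suppose that $nC_e$ is a sum of independent unbiased terms, one per vector. Suppose also that flipping signs in $x_i$ only conjugates the $i$-th term, in law, by the same signs. If $W=\mathbb E(C_e-C)^2$ at $X$, the corresponding matrix under the standard perturbation is $\frac9{25}W+\frac{16}{25}\operatorname{diag}W$. Its norm is at most $\|W\|$.

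**Remark 3.** We have not optimized constants. If $X$ is $6500B$-spread and $B\ge6$, Corollary 1 shows that $\sigma_{\lfloor B/6\rfloor}$ and $\sigma_{6500B}$ are comparable. The optimality then holds at equal budgets. When magnitudes are charged, BACE sends $O(m)$ words per vector, while the lower bound counts bits.

### C. Computational Complexity

Each threshold can be found in $O(d)$ operations by repeated median selection. Compression therefore takes $O(nd)$ arithmetic operations and $O(d)$ memory, and forming $\widehat C$ takes $O(nm^2)$ operations. Trimming needs $O(\log^2d)$ further spectral norms.

The sites can run Algorithm 1 in turn by handing on $L$. This costs $(g-1)d$ numbers, fewer than the site sums used in [1] to center the data.

### D. Analysis on Isolated Sites

If the counters cannot be handed on, each site can start from $L=0$.

**Theorem 4.** *Let $m\le d$ and $\kappa=\min\{g,d/m\}$. If the sites run Algorithm 1 separately, then with probability at least $1-\delta$,*

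$$
\|\widehat C-C\|\le8\ln(2d/\delta)\,\frac{\sqrt\kappa\,\sigma+T_*}{n}.
$$

*For $m$-spread $X$, one may take $\kappa=\min\{g,\sqrt{d/m}\}$.*

Both values of $\kappa$ are necessary.

**Theorem 5.** *Let $m\ge4$, $d\ge78000m$ and $g\ge1$. There is an $n$ such that every isolated $6m$-bit protocol, biased or not, has an input with $0<T_*\le\sigma$ on which*

$$
\mathbb E\|C_e-C\|^2=\Omega\big(\min\{g,d/m\}\,\sigma^2/n^2\big).
$$

*It also has an $m$-spread input with the same properties, with $\min\{g,\sqrt{d/m}\}$ in place of $\min\{g,d/m\}$.*

On these inputs, BACE with shared counters has mean squared error $O(q^2\sigma^2/n^2)$ under the same budget. DACE is isolated for every division into sites, so its worst-case error ratio is at least of order $\sqrt{d/m}/\log d$.

## IV. An Example

We report no experiments, but the gain can be calculated for simple power-law data. Fix $m$ and let $d$ be large. Draw the vectors i.i.d., with independent entries in $\{0,\pm1\}$, where entry $k$ is nonzero with probability $k^{-1/2}$.

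The matrix $\mathbb E\|x\|_1^2|x||x|^T$ has diagonal entries $O(d)$ and off-diagonal entries $O(d/\sqrt{kl})$. Its norm is therefore $O(d\log d)$. By (2), Theorem 1 and the law of large numbers, BACE satisfies

$$
\limsup_{n\to\infty}\,n\,\mathbb E\|\widehat C-C\|^2=O(d\log^3d)
$$

almost surely, where the expectation is over the sampling.

For every mixing parameter, DACE samples uniformly from the support of $x$, which contains coordinate $1$. With $B=6m$ draws and hit counts $N_k$, it estimates a nonzero product $x_1x_l$, $l\neq1$, by $N_1N_lx_1x_l/\mathbb E[N_1N_l]$. Since $N_1N_l$ is a nonnegative integer, the variance is at least $\|x\|_1^2/B^2-1$. Summing over the first row gives

$$
\liminf_{n\to\infty}\,n\,\mathbb E\|C_e-C\|^2\ge\mathbb E\big[(\|x\|_1-1)(\|x\|_1^2/B^2-1)\big]=\Omega(d^{3/2}/m^2).
$$

The errors thus differ by a factor of at least $d^{1/4}$, up to logarithms and constants depending on $m$.

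## V. Conclusion

The parameter $\sigma_m(X)$ describes the local difficulty of compressed covariance estimation, and $d$ counters suffice to attain it up to a logarithm. Per-vector rules can miss it by a power of the dimension, and Theorems 4 and 5 identify that power. We leave open whether the logarithm can be removed and how far the repetition requirement in Theorem 3(ii) can be reduced.

## Appendix A: Preliminaries

**Lemma 1.** *The function $T$ is homogeneous of degree two and nondecreasing in each $|x_k|$. Moreover, $|x_k|\ge\theta(x)\pi_k(x)$, and*

$$
\|x\|_1^2/m-\|x\|^2\le T(x)\le\|x\|_1^2/m, \tag{3}
$$

$$
\theta(x\circ x)\le\sup_{\|u\|=1}T(u\circ x),\qquad \Lambda\ge\frac1d\sum_ia_iT_i. \tag{4}
$$

**Lemma 2.** *The final loads in Algorithm 1 satisfy $\max_kL_k\le2eq\Lambda$.*

**Lemma 3.** *The matrices $\Delta_i=Z_i-x_ix_i^T$ are independent and have mean zero. They satisfy*

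$$
\mathbb E\Delta_i^2\preceq T_ix_ix_i^T+a_i\operatorname{diag}(v_i),\qquad\|\Delta_i\|\le6\|x_i\|\sqrt{T_i}+9T_i.
$$

We also use three published inequalities.

*Matrix Bernstein* [20, Ch. 6]. Let $\Delta_i$ be independent, centered, symmetric $d\times d$ matrices with $\|\Delta_i\|\le R$ and $\|\sum_i\mathbb E\Delta_i^2\|\le\nu$. Put $\ell=\ln(2d/\delta)$. Then $\|\sum_i\Delta_i\|\le\sqrt{2\nu\ell}+\frac23R\ell$ with probability at least $1-\delta$.

*Matrix Chernoff* [20, Ch. 5]. For independent $d\times d$ matrices $0\preceq M_i\preceq RI$, we have $\mathbb E\|\sum_iM_i\|\le(e-1)\|\sum_i\mathbb EM_i\|+R\ln d$.

*Hypercontractivity* [21, Ch. 10]. A polynomial $f$ of degree at most $r$ on $(\{\pm1\}^d,\mu)$ satisfies $\|f\|_{L^p}^2\le(5p)^r\|f\|_{L^2}^2$ for $p\ge2$.

## Appendix B: Theoretical Proofs

### A. Proof of Lemma 1 and Corollary 1

Homogeneity, monotonicity and $|x_k|\ge\theta\pi_k$ follow from the definition. Summing the last inequality gives the upper bound in (3). Since $|x_k|=\pi_k\max\{|x_k|,\theta\}$, Cauchy–Schwarz gives $\|x\|_1^2\le m(\|x\|^2+T(x))$, which is the lower bound.

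For (4), suppose that $t=\theta(x\circ x)>0$. Put $\rho_k=\pi_k(x\circ x)$, and let $u_k=\rho_k/|x_k|$ on the support of $x$ and $u_k=0$ elsewhere. Then $\theta(u\circ x)=1$, so $T(u\circ x)=m$. Also $\|u\|^2\le\sum_k\rho_k/t=m/t$. Normalizing $u$ proves the first claim. The second follows by taking $u=d^{-1/2}\mathbf 1$.

The upper bounds in Corollary 1 follow from (3) and $\|u\circ x\|_1=\langle|u|,|x|\rangle$. If $X$ is spread, the second term of (2) is at most the third. In that case (3) also gives $\|x_i\|_1^2/m\le a_i\le2T_i$. Hence $\|XD_1\|^2/m\le2\Gamma$, and

$$
\frac{\big\||X|D_1\big\|^2}{m^2}\le\sup_{\|u\|=1}\sum_ia_i\big(T(u\circ x_i)+\|u\circ x_i\|^2\big)\le\Lambda+2\Gamma.\qquad\blacksquare
$$

### B. Proof of Lemma 2

If $0<p_{ki}<1$, all three thresholds in step 2 are positive and none of the three probabilities is capped. Therefore

$$
\sum_kv_{ki}\le T_i,\qquad a_iv_{ki}\le\beta_i,\qquad\sum_ku_{ki}^2v_{ki}\le T(u_i\circ x_i). \tag{5}
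$$

By (4), $\beta_i\le\Lambda$.

In round $i$, the new value of $L_k$ is at most its old value plus $\beta_i$. By the mean value theorem, $\sum_kL_k^q$ increases by at most

$$
qa_i\sum_ku_{ki}^2v_{ki}\le qa_iT(u_i\circ x_i).
$$

Let $L$ now denote the final loads, and set $\bar u_k=(L_k+\Lambda)^{(q-1)/2}$. Every $u_i$ is entrywise at most $\bar u$. Summing over $i$ and using monotonicity gives

$$
\sum_kL_k^q\le q\sum_ia_iT(\bar u\circ x_i)\le q\Lambda\sum_k(L_k+\Lambda)^{q-1}.
$$

Put $w=(d^{-1}\sum_kL_k^q)^{1/q}$. The inequalities of Jensen and Minkowski yield $w^q\le q\Lambda(w+\Lambda)^{q-1}$. If $w>2q\Lambda$, this implies $w\le\sqrt e\,q\Lambda$, a contradiction. Thus $\max_kL_k\le d^{1/q}w\le2eq\Lambda$. $\blacksquare$

### C. Proof of Lemma 3

The probabilities are deterministic functions of $|X|$, which gives independence. Drop the index $i$. Since $\mathbb EN_k=p_k$, we have $\mathbb Ey=\mathbb Ez=x$, and hence $\mathbb E\Delta=0$.

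The random part of $y$ is a sum of independent vectors, one per unit interval, each with at most one nonzero entry. Their second moment matrices sum to $\operatorname{diag}(v)$. So $K=\operatorname{Cov}(y)$ satisfies $K\preceq\operatorname{diag}(v)$, and $\operatorname{tr}K\le T$ by (5).

Let $Y=yz^T-xx^T$. Then $\Delta=\frac12(Y+Y^T)$, and $\Delta^2\preceq\frac12(YY^T+Y^TY)$ because $(Y-Y^T)(Y-Y^T)^T\succeq0$. The variance bound follows from

$$
\mathbb EYY^T=\mathbb EY^TY=(\operatorname{tr}K)\,xx^T+(\|x\|^2+\operatorname{tr}K)\,K.
$$

On the coordinates with $0<p_k<1$, we have $|x_k|/p_k\le\theta(x)$, $N_k\le2$ and $\sum_kN_k\le3m$. Summing over these coordinates,

$$
\|y-x\|^2\le\theta(x)^2\sum_k(N_k^2+p_k^2)\le9T.
$$

The same holds for $z$, so $\|\Delta\|\le\|Y\|\le6\|x\|\sqrt T+9T$. $\blacksquare$

### D. Proof of Theorems 1 and 2

Since $\sum_kp_{ki}\le3m$, each sparsification has at most $3m$ nonzero entries. Define

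$$
s^2=\max\Big\{\Gamma/q+\Lambda,\ \max_iT_i\|x_i\|^2\Big\}\le\sigma^2 .
$$

By Lemmas 2 and 3, matrix Bernstein applies to $\sum_{i:T_i\le t}\Delta_i$ with $\nu=2eqs^2$ and $R=6s+9t$. With probability at least $1-\delta$,

$$
\Big\|\sum_{i:T_i\le t}\Delta_i\Big\|\le8\ln(2d/\delta)(s+t). \tag{6}
$$

Taking $t=T_*$ proves Theorem 1. Integrating the tail shows that $n\|\widehat C-C\|$ has $L^4$ norm $O(q(s+T_*))$. By (1), so does $n\|\widetilde C-C\|$.

We claim that

$$
n^2\,\mathbb E\|\widetilde C-C\|^2=O(q^2s^2). \tag{7}
$$

If $T_*\le s$, this is already proved, for $\widehat C$ as well. By (4), that covers the case $\sum_iT_i^2\ge dT_*^2$.

Otherwise, (4) gives $T_*/\sqrt d\le s<T_*$. So the smallest grid point $t_0\ge s$ satisfies $t_0\le2s$. For $t\ge s$, the discarded vectors contribute

$$
\Big\|\sum_{i:T_i>t}x_ix_i^T\Big\|\le\Gamma/t\le qt.
$$

Apply (6) with $\delta=d^{-3}$ at each of the at most $d$ grid points. Outside an event of probability $d^{-2}$, we get $n\|\widehat C_t-C\|\le65qt$ for all grid points $t\ge t_0$. Then $t_0$ satisfies (1), and so $n\|\widetilde C-C\|\le195qt_0$. By Cauchy–Schwarz and the $L^4$ bound, the exceptional event contributes $O(q^2T_*^2/d)=O(q^2s^2)$. This proves (7).

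A perturbation changes only $\Gamma$. Given the latent variable,

$$
\mathbb E\,x_i'x_i'^T\preceq\tfrac32\Big(\tfrac9{25}x_ix_i^T+\tfrac{16}{25}\operatorname{diag}(x_ix_i^T)\Big).
$$

Matrix Chernoff therefore gives

$$
\mathbb E\,\Gamma(X')\le3\Gamma(X)+\ln d\cdot\max_iT_i\|x_i\|^2\le4q\,\Gamma(X). \tag{8}
$$

Hence $\mathbb Es^2(X')=O(\sigma^2(X))$. Applying (7) conditionally on $X'$ proves Theorem 2. $\blacksquare$

### E. Proof of Theorem 3

Divide the columns into groups of identical vectors. Use singletons in case (i), and groups of size at least $632d^6$ in case (ii).

Put $\chi_k(\epsilon)=(5\epsilon_k-3)/4\in\{\frac12,-2\}$. For sets $S\subseteq[d]$ of size one or two, the products $\chi_S=\prod_{k\in S}\chi_k$ are centered and orthonormal under $\mu$. Given parameters $\vartheta$, draw all sign vectors independently, using in group $G$ the law

$$
d\mu_G=\Big(1+\sum_S\vartheta_{G,S}\chi_S\Big)d\mu,\qquad|\vartheta_{G,S}|\le\eta=\frac1{8d^2}.
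$$

These densities lie in $[\frac12,\frac32]$. In case (i), take $\vartheta=0$. In case (ii), draw its coordinates independently with density $\lambda(t)=\eta^{-1}\cos^2(\pi t/2\eta)$ on $[-\eta,\eta]$. This defines $X'$.

The following lemma combines the Cramér–Rao and van Trees arguments [19] with three information budgets.

**Lemma 4.** *There are numbers $J_i(S)\ge0$ such that, for all $i$ and $l$,*

$$
\sum_kJ_i(\{k\})\le41B,\qquad\sum_{k\ne l}J_i(\{k,l\})\le161B,\qquad\sum_{|S|=2}J_i(S)\le401B^2, \tag{9}
$$

*and the following holds for each $S$. Let functions $f_i$ and numbers $c_i\ge0$, $\rho_i\in[0,1]$ depend on $i$ only through its group, with*

$$
c_i\rho_i^2\le\mathbb E_\mu f_i^2\le5(\mathbb E_\mu f_i\chi_S)^2\quad\text{whenever }c_i>0. \tag{10}
$$

*Let $\widehat F$ be a square integrable estimate of $F=\sum_if_i(\epsilon_i)$ computed by the center, unbiased in case (i). Then*

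$$
\mathbb E(\widehat F-F)^2\ge\sum_ic_i\big(\rho_i-20J_i(S)\big).
$$

*Proof.* Given the seed and the earlier messages, encoder $i$ partitions the sign cube into at most $2^B$ cells. Let $A_i$ be the cell containing $\epsilon_i$. Define

$$
U_{G,S}=\frac{\lambda'}{\lambda}(\vartheta_{G,S})+\sum_{i\in G}\frac{\mathbb E_\mu[\chi_S\mathbf 1_{A_i}]}{\mu_G(A_i)},\qquad J_i(S)=\frac{\mathbb EU_{G,S}^2}{|G|}\quad(i\in G),
$$

omitting the first term of $U_{G,S}$ in case (i). Given $\vartheta$ and the seed, the summands are martingale differences in the order of transmission. The prior terms are independent and centered. So for fixed $S$, the $U_{G,S}$ are orthogonal across groups.

*The budgets.* The conditional second moment of a summand is at most $2\sum_A(\mathbb E_\mu\chi_S\mathbf 1_A)^2/\mu(A)$, where $A$ runs over the nonempty cells. Suppose that $\|f\|_{L^{2B}}^2\le K\|f\|_{L^2}^2$ on the span of $\{\chi_S:S\in\mathcal F\}$. Hölder's inequality and concavity give

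$$
\sum_A\sum_{S\in\mathcal F}\frac{(\mathbb E_\mu\chi_S\mathbf 1_A)^2}{\mu(A)}\le K\sum_A\mu(A)^{1-1/B}\le2K.
$$

By hypercontractivity and $|\chi_l|\le2$, the three families in (9) admit $K=10B$, $40B$ and $100B^2$. The prior adds $\pi^2/(\eta^2|G|)\le d^{-2}$ to each $J_i(S)$. This proves (9).

*The error bound.* Write $J_i=J_i(S)$ and $\gamma_i=\mathbb E_\mu f_i\chi_S$. Let $I=\{i:c_i>0,\ 20J_i<\rho_i\}$, which is a union of groups. Put

$$
F_I=\sum_{i\in I}f_i(\epsilon_i),\qquad\widehat F_I=\widehat F-\sum_{i\notin I}f_i(\epsilon_i),\qquad\psi(\vartheta)=\mathbb E[F_I\mid\vartheta].
$$

Regard the signs outside $I$ as observed, along with the seed and the messages. Then $\widehat F_I$ is a function of the observations. For $G\subseteq I$, their likelihood depends on $\vartheta_{G,S}$ only through the factor $\prod_{i\in G}\mu_G(A_i)$. Thus $U_{G,S}$ is their score, including the prior in case (ii), and

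$$
\mathbb E\big[(\widehat F_I-\psi)U_{G,S}\big]=\frac{\partial\psi}{\partial\vartheta_{G,S}}=\sum_{i\in G}\gamma_i.
$$

In case (i), this follows by differentiating $\mathbb E_\vartheta\widehat F_I=\psi(\vartheta)$ at $0$. In case (ii), it follows by integration by parts, since $\lambda(\pm\eta)=0$.

By (10), $\gamma_i\ne0$ on $I$, so $J_i>0$ there. Bessel's inequality gives

$$
\mathbb E(\widehat F_I-\psi)^2\ge V:=\sum_{i\in I}\gamma_i^2/J_i.
$$

On the other hand, conditional independence and $\mathbb E\vartheta=0$ give

$$
\mathbb E(F_I-\psi)^2\le\sum_{i\in I}\mathbb E_\mu f_i^2\le5\sum_{i\in I}\gamma_i^2\le V/4.
$$

Since $\widehat F-F=\widehat F_I-F_I$, the triangle inequality in $L^2$ yields

$$
\mathbb E(\widehat F-F)^2\ge\frac V4\ge\sum_{i\in I}\frac{c_i\rho_i^2}{20J_i}\ge\sum_{i\in I}c_i\rho_i\ge\sum_ic_i(\rho_i-20J_i).\qquad\square
$$

Now let $\Delta=n(C_e-C')$ and $W=\mathbb E\Delta^2$, and fix a unit vector $u$. Write $\theta_i,\pi_{ki}$ for the threshold and probabilities of $x_i$. Write $\theta_i',\pi_{ki}',T_i'$ for the corresponding quantities of $u\circ x_i$.

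*Bounding $\Lambda$.* For $k\ne l$, apply Lemma 4 to the error $u_k\Delta_{kl}$, with $S=\{k,l\}$ and $f_i=u_kx_{ki}x_{li}\epsilon_k\epsilon_l$. Here $\gamma_i^2=(16/25)^2\,\mathbb E_\mu f_i^2$. So (10) holds for each of the choices

$$
(c_i,\rho_i)=(\theta_i'^2x_{li}^2,\ \pi_{ki}'),\qquad(\theta_i^2u_k^2x_{ki}^2,\ \pi_{li}),\qquad(\theta_i^2\theta_i'^2,\ \pi_{ki}'\pi_{li}).
$$

Sum over ordered pairs $k\ne l$. The left side is at most $\sum_ku_k^2W_{kk}\le\|W\|$. On the right, the probabilities sum to $m$ whenever their threshold is positive. We also have

$$
m-1-3220B\ge m/2,\qquad m^2-m-16040B^2\ge m^2/2.
$$

By (9), the three choices therefore give

$$
\max\Big\{\sum_i\|x_i\|^2T_i',\ \ \sum_i\|u\circ x_i\|^2T_i,\ \ \sum_iT_iT_i'\Big\}\le2\|W\|. \tag{11}
$$

The first and third bounds imply $\Lambda\le4\|W\|$.

*Bounding $\Gamma$.* Call $i$ *aligned* if $|\langle u,x_i\rangle|\ge2\|u\circ x_i\|$. By (11), the other indices contribute at most $8\|W\|$ to $\sum_iT_i\langle u,x_i\rangle^2$.

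For each $l$, apply Lemma 4 to the error $(\Delta u)_l$, with

$$
S=\{l\},\qquad f_i=x_{li}\epsilon_l\sum_{k\ne l}u_kx_{ki}\epsilon_k.
$$

The omitted term $k=l$ is a known constant. Writing $b_i=\sum_{k\ne l}u_kx_{ki}$, we have

$$
\gamma_i=\tfrac{12}{25}x_{li}b_i,\qquad\mathbb E_\mu f_i^2=x_{li}^2\Big(\tfrac9{25}b_i^2+\tfrac{16}{25}\sum_{k\ne l}u_k^2x_{ki}^2\Big).
$$

For aligned $i$, we have $|b_i|\ge|\langle u,x_i\rangle|/2\ge\|u\circ x_i\|$. So (10) holds with $c_i=\frac9{100}\theta_i^2\langle u,x_i\rangle^2$ and $\rho_i=\pi_{li}$. Take $c_i=0$ for the other indices. Summing over $l$ and using $m-820B\ge m/2$, we obtain

$$
u^TWu\ge\frac9{200}\sum_{i\text{ aligned}}T_i\langle u,x_i\rangle^2.
$$

Thus $\Gamma\le(8+\frac{200}9)\|W\|\le31\|W\|$, and $\sigma^2\le35\|W\|$. $\blacksquare$

### F. Proof of Theorem 4

Let $L_k=\sum_ia_iv_{ki}$ be the load summed over all sites. The parameter $\Lambda$ of each site is at most that of $X$, so Lemma 2 gives $L_k\le2eqg\Lambda$.

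If $v_{ki}>0$, then $|x_{ki}|<\theta(x_i)$ and $v_{ki}\le\theta(x_i)|x_{ki}|$. By (4),

$$
L_k\le\sum_ia_i\theta(x_i)^2\le(d/m)\Lambda.
$$

For spread $X$, we also have $\sum_ia_ix_{ki}^2\le2\Gamma$. Cauchy–Schwarz then gives $L_k\le\sqrt{2(d/m)\Lambda\Gamma}\le\sqrt{d/m}\,\sigma^2$.

In all cases, matrix Bernstein applies with $\nu=2eq\kappa\sigma^2$ and $R=6\sigma+9T_*$. $\blacksquare$

### G. Proof of Theorem 5

The active sites will share one coordinate that none of them can identify. Put $B=6m$ and $b=6500B$, so that $d\ge2b$.

Take the columns of the first $d$ rows of a Hadamard matrix of order at least $d$, and repeat each $632d^6$ times. This gives $n_0$ sign vectors $w_t$ with $\sum_tw_tw_t^T=n_0I$. Site $j$ holds the vectors $w_t\circ\xi_j$, where $\xi_j$ is specified below for $j\le g_0$ and is zero for $j>g_0$. Perturb this matrix as in case (ii) of Appendix B-E, grouping the copies of each pattern within each site.

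Choose a coordinate $h$ and sets $P_j,H_j$ for $j\le g_0$, all disjoint, uniformly at random with the sizes given below. Put

$$
Q_j=P_j\cup\{h\},\qquad\xi_j=\mathbf 1_{Q_j}+d\,\mathbf 1_{H_j}.
$$

For an isolated protocol, the numbers $J_i(S)$ of site $j$ depend on this choice only through $\xi_j$. Given $\xi_j$, the coordinate $h$ is uniform on $Q_j$. We may assume that $C_e$ is square integrable on these inputs, and we bound $\|\Delta\|^2$ below by $\sum_l\Delta_{hl}^2$.

*General inputs.* Take $g_0=\min\{g,\lfloor d/2b\rfloor\}$, $|Q_j|=b$ and $|H_j|=\lfloor m/2\rfloor$. Since $|H_j|+1\le3m/4$, we have $\theta(u\circ\xi_j)\le4\|u_{P_j}\|_1/m$. Hence

$$
T(u\circ\xi_j)\le16(b/m)\|u_{P_j}\|^2.
$$

It follows that $T_i=O(m)$ and $a_i=O(md^2)$. The sets $P_j$ are disjoint, so $\Lambda=O(n_0md^2)$. Also $\Gamma=n_0T_*d^2$. Thus $\sigma^2=O(n_0md^2)$.

For $l\in H_j$, apply Lemma 4 to $\Delta_{hl}$, with $(c_i,\rho_i)=(d^2,1)$ at site $j$ and $c_i=0$ elsewhere. Average over $h\in Q_j$. By (9), each column of site $j$ contributes at least $d^2(1-3220B/b)\ge d^2/2$ for each such $l$. Therefore

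$$
\mathbb E\|\Delta\|^2\ge g_0n_0\lfloor m/2\rfloor d^2/2=\Omega(g_0\sigma^2).
$$

*Spread inputs.* Take $g_0=\min\{g,\lfloor\sqrt{d/b}\rfloor\}$, $|Q_j|=g_0b$ and $H_j=\emptyset$. The matrix is $m$-spread, with $T_*=(g_0b)^2/m$ and $\Gamma=n_0g_0T_*$. The Gram matrix of the vectors $\mathbf 1_{Q_j}$ has norm $g_0b+g_0-1$. By (3), $\Lambda\le2n_0T_*(g_0b+g_0)/m$. Thus $\sigma^2=O(n_0g_0^3m)$.

For $l\in P_j$, apply Lemma 4 to $\Delta_{hl}$, with $(c_i,\rho_i)=(g_0^4,g_0^{-2})$ at site $j$ and $c_i=0$ elsewhere. Sum over $l$ and average over $h\in Q_j$. By (9), each column of site $j$ contributes at least

$$
\frac{g_0^4}{g_0b}\big(b^2-b-16040B^2\big)\ge\frac{g_0^3b}2.
$$

Therefore $\mathbb E\|\Delta\|^2\ge n_0g_0^4b/2=\Omega(g_0\sigma^2)$.

*Passing to a fixed input.* In both constructions each column occurs at least $d$ times. Hence $\max_iT_i\|x_i\|^2\le\Gamma/d$, and (8) gives $\mathbb E\sigma^2(X')\le4\sigma^2(X)$. So $\mathbb E\|\Delta\|^2=\Omega(g_0\,\mathbb E\sigma^2(X'))$, and some realization of $X'$ satisfies the claimed error bound. By (4), every realization has $0<T_*\le\sigma$. $\blacksquare$
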